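\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Analyzing GSEMO on Monotone Chance-Constrained\\
Submodular Functions Using Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chance constraint requires that a sum of random weights exceeds a budget only
with small probability. Neumann and Neumann showed that the evolutionary
algorithm GSEMO finds a $(1/2-o(1))(1-1/e)$-approximation for a monotone
submodular function under such a constraint, when the weights are uniformly
distributed with the same dispersion. Their proof waits for the empty set,
follows the greedy algorithm, and compares the result with the best single
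element. We replace these three stages by one drift argument for one linear
function of cost and value. GSEMO reaches an approximate local minimum of this
function, and every such minimum is a $(1/2-o(1))$-approximation. The same drift
lemma, applied to two other functions, gives the ratio $1-1/e-o(1)$ in expected
time $O(P_{\max}n\log n)$, where $P_{\max}$ bounds the population size. This also
implies their theorem for identically distributed weights.
\end{abstract}

\section{Introduction}

Submodular functions describe selection problems with diminishing returns, such
as coverage and influence maximization. When the costs of the elements are
uncertain, it is natural to require that the budget is exceeded with probability
at most~$\alpha$. Pareto optimization handles such a problem by turning the cost
into a second objective and running a multi-objective algorithm, most often GSEMO.

\citet{NN20} gave the first runtime analysis of this approach for submodular
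functions with chance constraints. In their setting there are $n$ elements, a
budget $C$, and uniformly distributed weights with a common dispersion and means
between $a_{\min}$ and $a_{\max}$. Their main result (Theorem~5 of the extended
version) assumes $C/a_{\max}=\omega(1)$ and $a_{\min}=\Omega(1)$. It states that
GSEMO finds a $(1/2-o(1))(1-1/e)$-approximation in expected time
\begin{equation}\label{eq:old}
O\bigl(P_{\max}\,n\,(C/a_{\min}+n+\log(a_{\max}/a_{\min}))\bigr).
\end{equation}
When all means equal $a$, their Theorem~1 gives the ratio $(1-o(1))(1-1/e)$ in
expected time $O(nk(k+\log n))$, where $k=\min\{n,\lfloor C/a\rfloor\}+1$.
This paper gives a simpler proof of the main result, and obtains the result for
equal means by the same method.

\subsection{Related Work}

\subsubsection{Chance-Constrained Optimization}

\citet{Xie19} used Chebyshev's inequality and Chernoff bounds to evaluate chance
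constraints within evolutionary algorithms. \citet{Doerr20} analyzed greedy
algorithms for the submodular problem and showed that these bounds give up only a
lower-order part of the budget. Our Lemma~\ref{lem:chance} is a coarse form of
their observation. \citet{Yan24} carried the analysis of Neumann and Neumann over
to GSEMO with sliding window selection.

\subsubsection{Submodular Optimization Problems}

The usual analysis of GSEMO for monotone submodular functions starts at the empty
set and shows by induction that the population keeps up with a greedy algorithm.
It is due to \citet{FN15} for cardinality constraints and to \citet{Qian17} for
general costs. It is also the method of \citet{NN20}, \citet{Yan24} and, recently,
\citet{WN26}. For deterministic linear costs, \citet{LQ25} improved the guarantee
of Pareto optimization to $1/2$. For cardinality constraints, \citet{Crawford21}
obtained a faster guarantee on the expected ratio. Her induction adds a random
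element of an optimal solution instead of the greedy element, and we likewise sum
over all elements of an optimal solution.

Several other ideas used here have appeared before. \citet{NWF78} showed that
local search with exchanges gives the ratio $1/2$ under a cardinality constraint.
\citet{FN15} and \citet{Qian19} analyzed GSEMO on non-monotone functions through
approximate local optima of the submodular function itself. \citet{NW22} used
weighted sums of the objectives to analyze GSEMO with normally distributed
weights. Charging half of the optimal value for the whole budget is familiar from
threshold algorithms \citep{BMKK14}. Finally, the exponential function in
Section~\ref{sec:iid} is related to the surrogate objective of \citet{Bian20},
although ours occurs only in the analysis.

\subsection{Our Contribution}

We use the fact that GSEMO performs local search on every function that respects
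dominance, including functions that depend on the unknown optimum. Scale the
budget and the optimal value to~$1$, and consider
\[
\tfrac12\cdot\text{cost}-\text{value}.
\]
Suppose that a set has value clearly below $1/2$. If there is room in the budget,
then inserting elements of an optimal solution decreases this function. If there
is no room, then deleting elements decreases it. So every local minimum has value
at least about $1/2$, which exceeds $(1/2)(1-1/e)\approx0.316$.

This argument starts from an arbitrary set and treats feasible and infeasible
sets together. It needs no stage for reaching the empty set, no greedy choice, no
inductive invariant, and no comparison with single elements. The only results
that we import are the two tail inequalities that define the fitness function.
The assumption $a_{\min}=\Omega(1)$ is not used.

For the ratio $1-1/e-o(1)$ we apply the same lemma twice, and so keep a
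preliminary stage that finds a set of small cost. That this ratio is possible for
unequal means is to be expected, since the greedy algorithm is known to attain it
when all elements are small. Our proof also removes the term $C/a_{\min}$ from
the runtime.

Section~\ref{sec:prelim} defines the problem and the algorithm.
Section~\ref{sec:disp} proves the main result, and Section~\ref{sec:iid} treats
the ratio $1-1/e-o(1)$ and identically distributed weights.

\section{Preliminaries}\label{sec:prelim}

We work in the model of \citet{NN20}. Let $V$ be a set of $n$ elements. We write
$X+v$, $X-v$ and $X\oplus v$ for the sets obtained from $X$ by inserting, deleting
and flipping~$v$, and we put $z^+=\max\{z,0\}$. The function
$f\colon2^V\to\R_{\ge0}$ is monotone and submodular: for $X\subseteq Y$ we have
$f(X)\le f(Y)$, and $f(X+v)-f(X)\ge f(Y+v)-f(Y)$ for all $v\notin Y$.

The weights $w(v)$ are independent and uniform on $[a(v)-\delta,a(v)+\delta]$.
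The smallest and largest means are $a_{\min}>0$ and $a_{\max}$, and the dispersion
satisfies $0\le\delta\le a_{\min}$. Let $W(X)=\sum_{v\in X}w(v)$ and
$E_W(X)=\sum_{v\in X}a(v)$. Given $C>0$ and a constant $0<\alpha<1/2$, a set $X$
is \emph{feasible} if $\Pr[W(X)>C]\le\alpha$. Let $\OPT$ be a feasible set of
largest value. A feasible set $X$ with $f(X)\ge\gamma f(\OPT)$ is a
\emph{$\gamma$-approximation}. Asymptotic statements refer to $n\to\infty$.

\subsection{Chance Constraint Evaluation}

Suppose that $E_W(X)<C<E_W(X)+\delta|X|$. Put $r=|X|$ and
$\tau=(C-E_W(X))/(\delta r)\in(0,1)$. Then $\Pr[W(X)>C]$ is at most each of
\begin{equation}\label{eq:tails}
U_{\mathrm{Cheb}}(X)=\frac1{1+3r\tau^2},\qquad
U_{\mathrm{Cher}}(X)=\left(\frac{e^\tau}{(1+\tau)^{1+\tau}}\right)^{r/2}
=\exp\left(-\frac r2\int_0^\tau\ln(1+s)\,ds\right).
\end{equation}
The first is the one-sided Chebyshev inequality for the variance $\delta^2r/3$.
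The second is the Chernoff bound for the $r$ weights, each rescaled to $[0,1]$
\citep{MR95}. Throughout, $U$ is either one of the two.

\subsection{Multi-Objective Formulation}

Define
\[
g_1(X)=\begin{cases}
E_W(X)-C&\text{if }E_W(X)<C\text{ and }E_W(X)+\delta|X|\le C,\\
U(X)&\text{if }E_W(X)<C<E_W(X)+\delta|X|,\\
1+E_W(X)-C&\text{if }E_W(X)\ge C.
\end{cases}
\]
We call $X$ \emph{certified} if $g_1(X)\le\alpha$. Certified sets are feasible.
Let $g_2(X)=f(X)$ if $X$ is certified, and $g_2(X)=-1$ otherwise.

The two fitness functions are $\hat g=(E_W,g_2)$ and $g=(g_1,g_2)$. We use
$\hat g$ everywhere except in Theorem~\ref{thm:iid}. A set $Y$ \emph{dominates}
$X$, written $Y\succeq X$, if its first objective is no larger and its second
objective is no smaller. The dominance is \emph{strict} if the fitness vectors
differ.

\subsection{Global SEMO}

The population $P$ initially consists of one uniformly random subset of $V$. In
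each iteration, GSEMO picks a member of $P$ uniformly and flips each element of
$V$ independently with probability $1/n$ to obtain an offspring~$Y$. Unless a
member of $P$ strictly dominates $Y$, it removes all members that $Y$ dominates
and inserts~$Y$. Time is the number of iterations, and $P_{\max}$ is an upper
bound on $|P|$ throughout the run.

\section{Runtime Analysis for Uniformly Distributed Weights with the Same
Dispersion}\label{sec:disp}

Let $c(X)=E_W(X)/C$ be the \emph{cost} of $X$, and fix any $\eps$ with
\begin{equation}\label{eq:eps}
\eps_0:=\sqrt{\frac{6a_{\max}}{\alpha C}}\le\eps<\frac14.
\end{equation}
Every element has cost $c(v)\le a_{\max}/C\le\eps$. If $C/a_{\max}=\omega(1)$,
then $\eps_0=o(1)$. Our first lemma compares the chance constraint with a budget
on the cost.

\begin{lemma}\label{lem:chance}
We have $c(\OPT)\le1$, and every set $X$ with $c(X)\le1-\eps$ is certified.
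\end{lemma}

\begin{proof}
The weight of a set is symmetric about its mean. A set of cost greater than $1$
therefore exceeds $C$ with probability at least $1/2>\alpha$, which proves the
first claim.

If $c(X)\le1-\eps$, then $g_1(X)<0$ or $g_1(X)=U(X)$. Consider the second case.
As $\ln(1+s)\ge2s/3$ on $[0,1]$, we have $U_{\mathrm{Cher}}(X)\le e^{-r\tau^2/6}$,
so both bounds in~\eqref{eq:tails} are at most $6/(r\tau^2)$. Using
$\delta\le a_{\max}$ and $\delta r\le E_W(X)\le C$, we get
\[
U(X)\le\frac{6\delta^2r}{(C-E_W(X))^2}\le\frac{6a_{\max}C}{(\eps C)^2}\le\alpha.
\qedhere
\]
\end{proof}

\subsection{Reaching a local minimum}

A \emph{score} is a function $\Phi\colon2^V\to\R$ such that $Y\succeq X$ implies
$\Phi(Y)\le\Phi(X)$. For $\eta>0$, a set $X$ is an \emph{$\eta$-local minimum} of
$\Phi$ if
\[
\sum_{v\in V}\bigl(\Phi(X)-\Phi(X\oplus v)\bigr)^+\le\eta.
\]
The next lemma is all that we need to know about the run of the algorithm. Its
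proof is the additive drift argument of \citet{HY01}.

\begin{lemma}\label{lem:local}
Let $\Phi$ be a score, and suppose that the population contains a set $S$. After
an expected number of at most $enP_{\max}(\Phi(S)-\min\Phi)/\eta$ further
iterations, it contains an $\eta$-local minimum $X$ with $\Phi(X)\le\Phi(S)$.
\end{lemma}

\begin{proof}
Let $X_t$ be a member of smallest score after $t$ further iterations, and let $T$
be the first $t$ for which $X_t$ is an $\eta$-local minimum. A set is rejected or
removed only in favor of a set that dominates it. Hence $\Phi(X_{t+1})$ is at
most $\Phi(X_t)$ and at most the score of the offspring. Each neighbor
$X_t\oplus v$ is the offspring with probability at least
$(1-1/n)^{n-1}/(nP_{\max})\ge1/(enP_{\max})$. Thus
\[
E[\Phi(X_t)-\Phi(X_{t+1})]\ge\frac{\eta}{enP_{\max}}\Pr[T>t].
\]
Sum over $t\ge0$. The left side telescopes to at most $\Phi(S)-\min\Phi$, and the
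probabilities add up to $E[T]$.
\end{proof}

\subsection{Quality of a local minimum}

We may assume $f(\OPT)=1$, as scaling $f$ does not affect the run. (If
$f(\OPT)=0$, every feasible set is optimal, and we use $f+1$ instead.) Put
\[
h(X)=\begin{cases}f(X)&\text{if }c(X)\le1-\eps,\\0&\text{otherwise.}\end{cases}
\]
By Lemma~\ref{lem:chance}, we have $0\le h\le1$, and a set with $h(X)>0$ is a
certified $h(X)$-approximation. Both $c$ and $-h$ are scores. Indeed, if
$Y\succeq X$ and $h(X)>0$, then $c(Y)\le c(X)\le1-\eps$, and so
$h(Y)=g_2(Y)\ge g_2(X)=h(X)$.

Submodularity enters through two standard inequalities:
\begin{align}
\sum_{v\in\OPT\setminus X}\bigl(h(X+v)-h(X)\bigr)&\ge1-h(X)
&&\text{if }c(X)\le1-2\eps,\label{eq:add}\\
\sum_{v\in X}\bigl(h(X)-h(X-v)\bigr)&\le h(X)
&&\text{for every }X.\label{eq:del}
\end{align}
In~\eqref{eq:add}, $h$ equals $f$ on all sets involved, so the sum is at least
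$f(X\cup\OPT)-f(X)\ge1-f(X)$. In~\eqref{eq:del}, the sum is at most
$f(X)-f(\emptyset)$ if $c(X)\le1-\eps$, and otherwise it has no positive term.

\begin{theorem}\label{thm:main}
For every $\eps$ satisfying~\eqref{eq:eps}, GSEMO using $\hat g$ finds a
$(1/2-2\eps)$-approximation in expected time at most $enP_{\max}(1/\eps+n/2)$.
In particular, if $C/a_{\max}=\omega(1)$, it finds a $(1/2-o(1))$-approximation
within the expected time~\eqref{eq:old}.
\end{theorem}

\begin{proof}
The score $\Phi=c/2-h$ takes values in $[-1,n\eps/2]$. By Lemma~\ref{lem:local},
GSEMO finds an $\eps$-local minimum $X$ within the stated time. If
$c(X)\le1-2\eps$, then~\eqref{eq:add} and $c(\OPT)\le1$ give
\[
\eps\ge\sum_{v\in\OPT\setminus X}\bigl(\Phi(X)-\Phi(X+v)\bigr)\ge1-h(X)-\frac12.
\]
If $c(X)>1-2\eps$, then~\eqref{eq:del} gives
\[
\eps\ge\sum_{v\in X}\bigl(\Phi(X)-\Phi(X-v)\bigr)\ge\frac{c(X)}2-h(X)
\ge\frac12-\eps-h(X).
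\]
In both cases $h(X)\ge1/2-2\eps>0$. For the last claim, take $\eps=\eps_0=o(1)$
and recall that $1/\eps\le C/a_{\max}\le C/a_{\min}$.
\end{proof}

This completes the proof of Theorem~5 of \citet{NN20}, with a better ratio.

\section{Runtime Analysis for Uniform IID Weights}\label{sec:iid}

The score above charges a fixed price per unit of cost. To reach $1-1/e$, we let
the price be proportional to the value that is still missing. This does not
require equal means, so we first state the general result.

\begin{theorem}\label{thm:exp}
For every $\eps$ satisfying~\eqref{eq:eps}, GSEMO using $\hat g$ finds a
$(1-e^{-1+4\eps})$-approximation in expected time at most
$enP_{\max}(2\ln(n+1)+4/\eps)$. In particular, if $C/a_{\max}=\omega(1)$, it finds
a $(1-o(1))(1-1/e)$-approximation in expected time $O(P_{\max}n\log n)$.
\end{theorem}

\begin{proof}
The values of the score $\ln(\eps+c)$ lie in an interval of length $\ln(n+1)$. By
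Lemma~\ref{lem:local}, a $\frac12$-local minimum $S$ is found in expected time at
most $2enP_{\max}\ln(n+1)$. Deleting $v\in S$ lowers this score by at least
$c(v)/(\eps+c(S))$. Hence $c(S)/(\eps+c(S))\le1/2$, that is, $c(S)\le\eps$.

Now let $\lambda=1-\eps$ and consider the score $\Phi=(1-h)e^{\lambda c}\ge0$. We
have $\Phi(S)\le e^\eps<4/3$. By Lemma~\ref{lem:local}, an $(\eps/3)$-local
minimum $X$ with $\Phi(X)\le e^\eps$ is found in further expected time at most
$4enP_{\max}/\eps$. Put $d=1-h(X)$. If $c(X)>1-2\eps$, then
\[
d=\Phi(X)e^{-\lambda c(X)}\le e^{\eps-(1-\eps)(1-2\eps)}\le e^{-1+4\eps}.
\]
Otherwise, write $\Delta_v=h(X+v)-h(X)$ for $v\in\OPT\setminus X$. Then
\[
\bigl(\Phi(X)-\Phi(X+v)\bigr)^+
=e^{\lambda c(X+v)}\bigl(\Delta_v-d(1-e^{-\lambda c(v)})\bigr)^+
\ge\Delta_v-\lambda d\,c(v).
\]
Summing, and using~\eqref{eq:add} and $c(\OPT)\le1$, gives
$\eps/3\ge d-\lambda d=\eps d$, so $d\le1/3<1/e$. In both cases
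$h(X)\ge1-e^{-1+4\eps}>0$. For the last claim, take
$\eps=\max\{\eps_0,1/\ln n\}$.
\end{proof}

For equal means, it remains to check that $g$ and $\hat g$ lead to the same
algorithm and to bound the population size. Both observations are due to
\citet{NN20}. We obtain their Theorem~1 without the term $nk^2$ in the runtime.

\begin{theorem}\label{thm:iid}
Let $a(v)=a$ for all $v\in V$, let $k=\min\{n,\lfloor C/a\rfloor\}+1$, and assume
$C/a=\omega(1)$. Then GSEMO using $g$ or $\hat g$ finds a
$(1-o(1))(1-1/e)$-approximation in expected time $O(nk\log n)$.
\end{theorem}

\begin{proof}
The value $g_1(X)$ depends only on $r=|X|$. As $r$ grows, the three cases in its
definition occur in order, with values in $(-\infty,0)$, $(0,1)$ and $[1,\infty)$.
In the first and third case, $g_1$ is strictly increasing in~$r$. In the second
case, $z=(C-ar)/\delta$ is positive and decreasing in $r$, so that
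\[
U_{\mathrm{Cheb}}=\frac1{1+3z^2/r}\qquad\text{and}\qquad
U_{\mathrm{Cher}}=\exp\left(-\frac12\int_0^z\ln(1+u/r)\,du\right)
\]
are strictly increasing as well. Hence $g$ and $\hat g$ define the same dominance
relation.

No member of the population dominates another. So there is at most one member of
each size, and at most one that is not certified. Certified sets have fewer than
$k$ elements, and Theorem~\ref{thm:exp} applies with $P_{\max}=k+1$.
\end{proof}

\section{Conclusions}

The approximation guarantees of Neumann and Neumann for GSEMO follow from one
lemma on local minima. A linear score suffices for their theorem on weights with
the same dispersion, and two further scores give the ratio $1-1/e-o(1)$. The
distribution of the weights enters Theorems~\ref{thm:main} and~\ref{thm:exp} only
through Lemma~\ref{lem:chance}, so both extend to any distribution and any sound
feasibility test for which that lemma holds. As in the earlier analysis, the
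runtime for unequal means depends on $P_{\max}$, for which we give no polynomial
bound.

\end{document}
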